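# No Harm, No Waste: A Two-Thirds Barrier for No-Regret Reductions in Multi-Objective Preference Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-tuned model should not lose to its reference model on any objective, and no other policy should beat it on every objective. We study these two demands for $m$ arbitrary, possibly intransitive, pairwise judges on a finite response set. A policy meeting both always exists, but finding one to inverse-polynomial accuracy is PPAD-hard. We then determine the exact constant-accuracy trade-off for algorithms that use only win-rate estimates and black-box no-regret learners. For every fixed $\varepsilon>0$, our algorithm `NESTOR` solves $\mathrm{polylog}(m)$ constrained zero-sum games. Its output has win rate at least $1/2-\varepsilon$ against the reference on every objective, and no policy beats it with probability above $2/3+\varepsilon$ on all objectives. Replacing $2/3$ by any smaller constant requires $\exp(m^{\Omega(1)})$ oracle calls once $\varepsilon$ is small. We obtain the corresponding threshold for every permitted loss against the reference.

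## 1 Introduction

The familiar medical maxim is "*first, do no harm*." Preference fine-tuning (PFT) has its own version: a new model should be no worse than the old one on any item of the rubric. Returning the old model meets this demand, so we need a second one. We should not settle for a policy that another policy beats on every item.

For a single objective, a von Neumann winner meets both demands, even under intransitive preferences. Rubric-based judges, however, have several objectives, each of which can be intransitive. For this setting, Zhang et al. (2026) proposed the Maximum Entropy Blackwell Winner (MaxEntBW), building on Bhatia et al. (2020), and computed it by a reduction to online learning. A MaxEntBW can lose to the reference on some objective (Section 3.2), and one might hope that a better solution concept would fix this. So we ask: *how closely can efficient fine-tuning meet both demands, whatever solution concept it aims for?*

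We measure preferences by margins in $[-1,1]$. The *drop* of a policy is its largest losing margin against the reference. Its *gap* is the largest margin by which one rival beats it on all objectives. For reductions to no-regret learning, the answer is the line

$$\textbf{drop}+3\cdot\textbf{gap}=1.$$

We work with one prompt and finitely many responses, and make three contributions.

**1. We show that the two demands are compatible but PPAD-hard to meet.** A policy with no drop and no gap always exists (Proposition 3.2). Approximating one to inverse-polynomial accuracy is PPAD-hard, even when the judges are given as tables (Theorem 5.1). Unless PPAD is solvable in polynomial time, every polynomial-time solution concept therefore violates one of the demands.

**2. We derive `NESTOR`, which approaches every point of the line.** For $\alpha\in[0,1]$ and fixed $\varepsilon>0$, it attains drop at most $\alpha+\varepsilon$ and gap at most $(1-\alpha)/3+\varepsilon$. It uses $\mathrm{polylog}(m)$ runs of a pair of no-regret learners of accuracy $O(\varepsilon)$ (Theorem 4.1).

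**3. We prove that black-box reductions cannot efficiently cross the line.** Crossing it by any constant requires $\exp(m^{\Omega(1)})$ calls to the evaluator and the learners, in the worst case over judges and oracles of any fixed accuracy (Theorem 5.2). This holds for randomized algorithms with unlimited computation and needs no complexity assumption.

## 2 Related Work

**Intransitive and Multi-Objective PFT.** Self-play computes von Neumann winners for one objective (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024). Bhatia et al. (2020) and Zhang et al. (2026) extend the worst-case viewpoint to several objectives. Agnihotri et al. (2025) combine constraints with Pareto optimality, but define dominance through win rates against one fixed comparator. We define it by head-to-head comparison.

**Efficient Lotteries.** Our margins are the skew-symmetric bilinear utilities of Fishburn (1982). Aziz et al. (2015) exhibit a dominated lottery that no efficient lottery dominates. Brandt et al. (2023) show that even a sequence of improvements may never reach efficiency. Both results concern strong efficiency, whereas we use weak efficiency. Our existence proof is a standard equilibrium argument, for which we claim no novelty; see Becker et al. (2026) for related results. Combining efficiency with *envy-freeness* is known to be PPAD-hard (Caragiannis et al., 2023; Tröbst and Vazirani, 2024). We know of no earlier complexity bound or approximation threshold for the two demands studied here.

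**Techniques.** Our inner loop uses the switching rule of Polyak (1967). Nesting learners at different time scales comes from work on swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024). The idea that a tree of overlaps can determine an algorithmic threshold is due to Huang and Sellke (2022). Our lower bound hides a long encoded path, in the tradition of Hirsch et al. (1989) and Rubinstein (2016). It stabilizes decoding with random thresholds, as in replicable learning (Impagliazzo et al., 2022). Path embeddings usually give hardness at an unspecified small constant, and most of our work goes into avoiding that loss.

## 3 No Harm, No Waste: A Minimal Solution Concept for Multi-Objective PFT

### 3.1 Preliminaries

**Notation.** Let $\mathcal Y$ be a finite response set, $\pi_{\mathsf{ref}}\in\Delta(\mathcal Y)$ a reference policy, and $m\ge2$ the number of objectives. The judge satisfies $\mathcal P^k(y\succ y')+\mathcal P^k(y'\succ y)=1$. Its *margin* is

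$$\phi^k(y,y')=2\mathcal P^k(y\succ y')-1,$$

extended bilinearly to policies. We write $\phi=(\phi^k)_{k\le m}$, $\phi^w=\langle w,\phi\rangle$, and $r(\pi)=\phi(\pi,\pi_{\mathsf{ref}})$. Note that $\phi(\pi,\pi)=0$.

**von Neumann Winner.** For $w\in\Delta_m$, a von Neumann winner of $\phi^w$ is a policy $\pi$ with $\phi^w(y,\pi)\le0$ for all $y$. One exists by the minimax theorem.

### 3.2 The Safe Pareto Winner

**Definition 3.1.** Let

$$\operatorname{drop}(\pi)=\max_k\,(-r^k(\pi)),\qquad \operatorname{gap}(\pi)=\max_{\pi'}\min_k\phi^k(\pi',\pi)=\min_{w\in\Delta_m}\max_y\phi^w(y,\pi).$$

The last equality is the minimax theorem. A *Safe Pareto Winner* is a policy with $\operatorname{drop}\le0$ and $\operatorname{gap}=0$.

**Proposition 3.2.** *A Safe Pareto Winner always exists.*

*Proof.* Map $(\pi,w)$ to the set of pairs $(\pi',w')$ where $\pi'$ is a von Neumann winner of $\phi^w$ and $w'\in\Delta_m$ minimizes $\langle w',r(\pi)\rangle$. This map has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. There, $\operatorname{gap}(\pi)=0$ and $\min_kr^k(\pi)=\phi^w(\pi,\pi_{\mathsf{ref}})\ge0$. ∎

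Blackwell winners need not be safe. Take two responses and two objectives with opposite deterministic preferences, and let $\pi_{\mathsf{ref}}=(0.9,0.1)$. As the KL coefficient vanishes, the MaxEntBW tends to $(0.5,0.5)$, whose win rate against the reference is $0.3$ on one objective.

### 3.3 Reductions to No-Regret Learning

Fix $\xi\in(0,1)$ and $H\ge1$. A *reduction* knows $\mathcal Y$, $m$ and $\pi_{\mathsf{ref}}$. It accesses the judge only through the following *$(\xi,H)$-oracles*.

**Evaluator.** Given any two policies, it returns $\phi(\pi,\pi')$ to within $\xi$ in every coordinate.

**Learners.** The reduction may create any number of learners, each holding a policy that the reduction can inspect. An update supplies a distribution $q$ on $[m]\times\mathcal Y$, which defines the reward $R_q(y)=\mathbb E_{(k,z)\sim q}\,\phi^k(y,z)$. If $\pi_s$ is the policy held before update $s$, then for every $t$,

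$$\max_y\sum_{s\le t}\big(R_{q_s}(y)-R_{q_s}(\pi_s)\big)\le\xi t+H.$$

The cost of a reduction is its number of evaluations and updates. Its guarantee must hold for all valid oracles.

Sampling implements the evaluator with high probability, and Hedge implements a learner with $H=\ln|\mathcal Y|/\xi$. Up to scaling and shifts, these rewards include self-play rewards, Lagrangian rewards for win-rate constraints, and the gradient used by `PROSPER` (Zhang et al., 2026).

## 4 `NESTOR`: NESted Tuning Over Rubrics

The difficulty is to find good weights $w$. We describe the algorithm from the inside out.

**Key Step #1: A Failed Weight Vector Leaves a Witness.** For fixed $w$, minimizing $\max_y\phi^w(y,\pi)$ subject to $\operatorname{drop}(\pi)\le\alpha$ is a constrained zero-sum game. If its value is large, the opponent's strategy beats every feasible policy under $w$. We call that strategy a *witness*.

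**Key Step #2: Witnesses with Shared Weights Cancel.** Suppose several weight vectors share a fraction $1-s$ of their mass. By skew-symmetry, their witnesses beat their own mixture by at most $s$ on average. For small $s$, that mixture must therefore lose to the reference on some objective.

**Key Step #3: Build the Weights in Slices.** Hedge finds the objectives on which the mixture loses. We devote one slice of $w$ to this search at each of $D$ nested time scales. Summing over slices contradicts the fact that every witness beats the reference.

> **Algorithm 1: `NESTOR`$(\alpha,D)$**
>
> Set $\kappa=\frac{D+1}{3D+1}$, $b=\frac2{3D+1}$, $n=\lceil H/\xi\rceil$, $N=\lceil2\ln m/\xi^2\rceil$, and let $w_0$ be uniform. Run `Tree()`. Among the recorded pairs $(\bar\pi,e)$, output the $\bar\pi$ with the smallest $e$.
>
> **`Tree`$(\lambda_1,\dots,\lambda_d)$.** If $d=D$, return `Solve`$(\kappa w_0+b\sum_j\lambda_j)$. Otherwise run a fresh copy of Hedge on $[m]$ for $N$ rounds. In each round, let $\lambda_{d+1}$ be its distribution, obtain $\sigma=$ `Tree`$(\lambda_1,\dots,\lambda_{d+1})$, and use the evaluated $r(\sigma)$, clipped to $[-1,1]^m$, as its loss vector. Return the average $\sigma$.
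>
> **`Solve`$(w)$.** Create two learners, holding $\pi$ and $\sigma$. Until $n$ duels have occurred, evaluate $r(\pi)$ and do one of the following.
>
> - *Repair.* If some estimated coordinate $k$ is below $-\alpha-5\xi$, update the first learner with $r^k$.
> - *Duel.* Otherwise evaluate $\phi^w(\sigma,\pi)$, and update the two learners with $\phi^w(\cdot,\sigma)$ and $\phi^w(\cdot,\pi)$ respectively.
>
> Let $\bar\pi,\bar\sigma,e$ be the averages over duels of $\pi$, $\sigma$ and the evaluated margin. Record $(\bar\pi,e)$ and return $\bar\sigma$.

### 4.1 Performance Guarantee for `NESTOR`

**Theorem 4.1.** *For any judge, any $(\xi,H)$-oracles, $\alpha\in[0,1]$ and integer $D\ge1$, `NESTOR` makes $O\big(H\xi^{-2}\lceil2\ln m/\xi^2\rceil^D\big)$ calls and outputs $\hat\pi$ with*

$$\operatorname{drop}(\hat\pi)\le\alpha+6\xi,\qquad \operatorname{gap}(\hat\pi)\le(1-\alpha)\frac{D+1}{3D+1}+6\xi.$$

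At $\alpha=0$, one level gives gap $1/2$, two give $3/7$, and the limit is $1/3$, which is a win rate of $2/3$. For judges given as tables and fixed $D,\xi$, the algorithm runs in polynomial time. The proof is in Appendix A.

## 5 Efficient No-Regret Reductions Cannot Beat `NESTOR`

### 5.1 Accurate Solutions Are PPAD-Hard

Our first lower bound does not restrict how the algorithm accesses the judge.

**Theorem 5.1.** *Given rational judge tables and a reference policy, finding $\pi$ with $\operatorname{drop}(\pi)\le m^{-30}$ and $\operatorname{gap}(\pi)\le m^{-30}$ is PPAD-hard, even when $|\mathcal Y|=2m+1$.*

The proof is in Appendix B. By contrast, one objective requires only a linear program. So do many objectives whose margins are differences of scores, since then it suffices to maximize $\min_kr^k(\pi)$.

### 5.2 Crossing the Line Takes Stretched-Exponentially Many Calls

**Theorem 5.2.** *For every $\xi\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $m$. There are a response set with $\ln|\mathcal Y|=O_\xi(m)$, a reference policy, and a distribution over judges equipped with $(\xi,m^2)$-oracles, on which every randomized reduction making at most $\exp(m^c)$ calls outputs $\hat\pi$ with*

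$$\operatorname{drop}(\hat\pi)+3\operatorname{gap}(\hat\pi)\ge1-\xi$$

*with probability at least $0.99$.*

With $H=m^2$, Theorem 4.1 uses $m^2\,\mathrm{polylog}(m)$ calls. The line thus separates polynomial from stretched-exponential cost within one oracle model.

To see where $1/3$ comes from, imagine objectives that *mention* earlier objectives in a long hidden order. For weights $v$, we create a response whose margin against the reference on objective $k$ is $\min\{1,2-3\theta\}$, where $\theta$ is the $v$-mass that $k$ mentions. Since $\theta$ is at most the quantile of $k$, this response beats the reference under $v$ by at least

$$\int_0^1\min\{1,2-3\theta\}\,d\theta=\tfrac13.$$

Yet it loses completely on a later objective that mentions all of $v$. Appendix C encodes an order of length $\exp(m^{\Omega(1)})$ into $m$ objectives with arbitrarily small loss, and builds learners that do not reveal its end.

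## 6 Conclusion

Avoiding harm and avoiding waste are always compatible, but efficient reductions to no-regret learning must trade one against the other along an explicit line. Our lower bounds are worst-case and asymptotic in $m$. Two questions remain open: whether the same line is the polynomial-time threshold for explicit tables, and whether it can be approached at a cost polynomial in $1/\varepsilon$.

## References

- Agnihotri, Jain, Ramachandran, Wen (2025). Multi-objective preference optimization. arXiv:2505.10892.
- Aziz, Brandl, Brandt (2015). Universal Pareto dominance and welfare for plausible utility functions. *J. Math. Econ.*
- Becker, Brandt, Rammohan (2026). Efficient and envy-free random assignment beyond expected utility. Working paper.
- Bhatia, Pananjady, Bartlett, Dragan, Wainwright (2020). Preference learning along multiple criteria. *NeurIPS*.
- Brandt, Lederer, Suksompong (2023). Incentives in social decision schemes with pairwise comparison preferences. arXiv:2204.12436.
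- Caragiannis, Hansen, Rathi (2023). On the complexity of Pareto-optimal and envy-free lotteries. arXiv:2307.12605.
- Chen, Deng, Teng (2009). Settling the complexity of computing two-player Nash equilibria. *JACM*.
- Dagan, Daskalakis, Fishelson, Golowich (2024). From external to swap regret 2.0. *STOC*.
- Dudík, Hofmann, Schapire, Slivkins, Zoghi (2015). Contextual dueling bandits. *COLT*.
- Fishburn (1982). Nontransitive measurable utility. *J. Math. Psych.*
- Herbster, Warmuth (1998). Tracking the best expert. *Machine Learning*.
- Hirsch, Papadimitriou, Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- Huang, Sellke (2022). Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Munos et al. (2024). Nash learning from human feedback. *ICML*.
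- Peng, Rubinstein (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Polyak (1967). A general method for solving extremum problems. *Soviet Math. Doklady*.
- Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Swamy, Dann, Kidambi, Wu, Agarwal (2024). A minimaximalist approach to reinforcement learning from human feedback. *ICML*.
- Tröbst, Vazirani (2024). Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*.
- Zhang, Zhang, Grimes, Yu, Swamy, Wu (2026). Back to Blackwell. arXiv:2602.19041.

## A Detailed Proof of Theorem 4.1

Auxiliary notation is local to each appendix.

**Lemma A.1.** *`Solve`$(w)$ makes $O(H/\xi^2)$ calls. It ensures $\operatorname{drop}(\bar\pi)\le\alpha+6\xi$ and $\operatorname{gap}(\bar\pi)\le e+3\xi$. Moreover, there is $\ell\ge0$ such that every policy $\pi$ satisfies*

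$$\phi^w(\bar\sigma,\pi)\ge e-3\xi+\ell\big(\min_kr^k(\pi)+\alpha+3\xi\big).\tag{1}$$

*Proof.* Let $n'$ count repairs. In a repair, the first learner earns less than $-\alpha-4\xi$. At any time, its regret bound against $\pi_{\mathsf{ref}}$ gives

$$-n\le n-4\xi n'+\xi(n+n')+H,$$

so $n'=O(n/\xi)$.

In every duel, $r^k(\pi)\ge-\alpha-6\xi$ for all $k$, which bounds the drop. The second learner's regret bound gives $\max_y\phi^w(y,\bar\pi)\le(e+\xi)+2\xi$. Finally, the first learner's regret bound against $\pi$ gives

$$-n\phi^w(\bar\sigma,\pi)+n'\min_kr^k(\pi)\le-n(e-\xi)-n'(\alpha+4\xi)+\xi(n+n')+\xi n.$$

This is (1) with $\ell=n'/n$. ∎

*Proof of Theorem 4.1.* The recursion has $N^D$ leaves, so the bounds on cost and drop follow from the lemma. Put $\delta=(1-\alpha)\kappa$. It suffices to find a leaf with $e\le\delta+3\xi$. Suppose there is none.

Taking $\pi=\bar\sigma$ in (1) gives $\ell(1-\alpha)>\delta$. Hence $\alpha<1$ and $\ell>\kappa$. Taking $\pi=\pi_{\mathsf{ref}}$ then gives, at every leaf,

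$$\langle w,r(\bar\sigma)\rangle>\delta+\ell\alpha\ge\kappa.\tag{2}$$

Choose a uniformly random leaf. For $d\in[D]$, let $\mathbb E_d$ condition on its ancestor at depth $d-1$. This fixes $\lambda_1,\dots,\lambda_{d-1}$. Define

$$x_d=\mathbb E_d\,\bar\sigma,\qquad \ell_d=\mathbb E_d\,\ell,\qquad \rho_d=\mathbb E_d\langle\lambda_d,r(\bar\sigma)\rangle,\qquad s_d=b(D-d+1).$$

Hedge at that ancestor has average regret at most $\sqrt{2\ln m/N}\le\xi$. Allowing for evaluation error, $\min_kr^k(x_d)\ge\rho_d-3\xi$.

The fixed part $W$ of $w$ contributes $\phi^W(x_d,x_d)=0$ to $\mathbb E_d\,\phi^w(\bar\sigma,x_d)$, and the rest of $w$ has mass $s_d$. Averaging (1) with $\pi=x_d$ therefore gives $s_d\ge\delta+\ell_d(\rho_d+\alpha)$. Thus

$$\mathbb E\rho_d+\alpha\le(s_d-\delta)\,\mathbb E[1/\ell_d].$$

The sequence $\ell_d$ is a martingale, so $\mathbb E[1/\ell_d]$ is nondecreasing by Jensen's inequality. It is also at most $1/\kappa$. The sequence $s_d-\delta$ is decreasing and has average $\kappa-\delta=\alpha\kappa$. Chebyshev's sum inequality yields

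$$\frac1D\sum_d(\mathbb E\rho_d+\alpha)\le\alpha\kappa\cdot\frac1\kappa=\alpha.$$

Consequently $\mathbb E\langle w,r(\bar\sigma)\rangle\le\kappa+b\sum_d\mathbb E\rho_d\le\kappa$, contradicting (2). ∎

## B Detailed Proof of Theorem 5.1

Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009). We may assume $n$ is large. Shift the payoff matrices $U,V$ into $[1,2]$, put $m=2n$, and let

$$M=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix}.$$

Let $M_i$ be column $i$ and $s_i\ge1$ its sum. Put $\gamma=m^{-10}$, $\zeta=m^{-30}$ and $f_i=e_i-\mathbf 1/m$.

**The instance.** The responses are the reference $\bot$ and $a_i,b_i$ for $i\in[m]$. Set

$$S(a_i)=r(a_i)=f_i,\qquad S(b_i)=\gamma\mathbf 1-\frac{f_i}{2m},\qquad r(b_i)=\frac{M_i}{s_i}-\frac{\mathbf 1}m+3m\gamma\mathbf 1.$$

For $y,y'\ne\bot$, let $\phi(y,y')=(S(y)-S(y'))/2$. All margins lie in $[-1,1]$.

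Let $\pi=p\bot+(1-p)x$ be a solution, where $x$ avoids $\bot$. Let $w$ satisfy $\max_y\phi^w(y,\pi)\le\zeta$.

**A small gap forces complementarity.** Let $y^\star$ maximize $\langle w,S(y)\rangle$, with value $S^\star$. The smallest coordinate of $w$ shows that $S^\star\ge\gamma$.

We claim $\langle w,r(y^\star)\rangle\ge\gamma$. This is immediate if $y^\star=a_i$. If $y^\star=b_i$, put $d=\max_jw_j-1/m$, so that every $w_j\ge1/m-md$. Then $d\le S^\star\le\gamma+d/2$. Hence $d\le2\gamma$ and $\langle w,r(b_i)\rangle\ge-md+3m\gamma\ge\gamma$.

Write $G(y)=S^\star-\langle w,S(y)\rangle\ge0$. Then

$$\zeta\ge\phi^w(y^\star,\pi)\ge p\gamma+(1-p)\,\mathbb E_xG/2,$$

so $p\le1/2$ and $\mathbb E_xG\le4\zeta$. Also $G(a_i)+2mG(b_i)=(2m+1)S^\star-2m\gamma\ge\gamma$. It follows that

$$\sum_i\min\{x(a_i),x(b_i)\}\le12m\zeta/\gamma.\tag{3}$$

For $i_0$ minimizing $w_i$ we have $G(a_{i_0})\ge\gamma$, so $x(a_{i_0})\le4\zeta/\gamma$.

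**A small drop forces an equilibrium.** Put $h_i=x(a_i)$ and $z_i=x(b_i)/s_i$. Since $r(x)\ge-2\zeta\mathbf 1$, every coordinate of $h+Mz-\mathbf 1/m$ is at least $-4m\gamma$. These coordinates sum to zero, so each has absolute value at most $\rho=4m^2\gamma$. Together with (3), this gives

$$Mz\le(1/m+\rho)\mathbf 1,\qquad \sum_iz_i\big(1/m+\rho-(Mz)_i\big)\le3\rho.\tag{4}$$

Since $(Mz)_{i_0}\ge1/(2m)$, one of the two blocks of $z$ has mass at least $1/(4m)$. By (4), that block contains an index $j$ with $(Mz)_j\ge1/(2m)$. So the other block also has mass at least $1/(4m)$.

Normalize both blocks. By (4), neither player can gain more than $48m^2\rho\le1/n$ by deviating. ∎

## C Detailed Proof of Theorem 5.2

The proof has four parts:

1. A stable way to round distributions on a long line.
2. An encoding of the line into few objectives.
3. The judge and its trade-off inequality.
4. Oracles that hide the end of the line.

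Fix $\varepsilon\le\xi/50$ with $1/\varepsilon$ an integer. Let $J$ be large and $T=2^J$. Elements of $[T]$ are *positions*. We write $|\mu|$ for total mass. Inequalities and minima between measures are pointwise.

### C.1 Stable Rounding

**Lemma C.1.** *There is an integer $n_0=\Theta_\varepsilon(J)$ such that each probability measure $g$ on $[T]$ has a Markov kernel $Q_g$ and a measure $\Gamma_g$ on $[T]$ with these properties.*

*(a) $Q_g$ never moves mass to the right, and $(Q_gg)([1,j))\le g([1,j))+\varepsilon$ for all $j$.*

*(b) $Q_gg$ and $\Gamma_g$ each have at most $n_0$ support points, and $|\Gamma_g|\le5$.*

*(c) If $g,g'$ are probability measures and $0\le\mu\le\min(g,g')$, then $|(Q_g\mu-\Gamma_{g'})_+|\le\varepsilon^2$.*

*Proof.* Take the binary tree of dyadic intervals of $[T]$. Below each leaf $i$, attach a *stub* with left endpoint $i$. Let $\mu(x)$ be the mass of the interval $x$, taken to be zero for stubs. Let $\mu[x]$ be the mass of positions whose root-to-stub path contains $x$. Write $\hat x$ for the parent of $x$, and put $d_\mu(x)=\ln(\mu(\hat x)/\mu(x))$, which is infinite if $\mu(x)=0$.

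Let $\Lambda=C_0/\varepsilon^4$ for a large absolute constant $C_0$. Put

$$\vartheta_0=\varepsilon e^{-\Lambda},\qquad\vartheta_1=\vartheta_0^2,\qquad a_g(x)=\min\{1,d_g(x)/\Lambda\}.$$

On input $i$, the kernel $Q_g$ draws $\vartheta$ log-uniformly from $[\vartheta_0,\varepsilon]$. It stops at the first node on the path of $i$ with $g(x)<\vartheta$ and outputs its left endpoint. It stops at a given path node $x$ with probability at most $a_g(x)$, and never does so if $g(\hat x)<\vartheta_0$.

The measure $\Gamma_g$ puts mass $g[x]a_g(x)$ at the left endpoint of each $x$ with $g(\hat x)\ge\vartheta_1$.

(a) Mass crossing from $[j,T]$ into $[1,j)$ stops at an interval of $g$-mass below $\varepsilon$ that contains $j-1$ and $j$. These intervals are nested, so the total is at most $\varepsilon$.

(b) At most $(J+1)/\vartheta_1$ nodes have mass at least $\vartheta_1$, which bounds both supports. Along any path, the $d_g$-values of all contributing nodes except the last sum to at most $\ln(1/\vartheta_1)\le4\Lambda$. Hence $|\Gamma_g|\le5$.

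(c) Consider the nodes with $g$-mass at least $\vartheta_0$ and $\mu$-mass below $\vartheta_1$. At most $1/\vartheta_0$ of them are maximal. So at most $\vartheta_0$ of the mass of $\mu$ stops at children of such nodes.

Every other stopping node $x$ has $g'(\hat x)\ge\mu(\hat x)\ge\vartheta_1$, and contributes at least $\mu[x]a_{g'}(x)$ to $\Gamma_{g'}$. Stubs create no excess, because $a_{g'}=1$ there. Let $\mathcal I$ be the set of nodes with two children and $\mu$-mass at least $\vartheta_1$. Omitting terms with $\mu(x)=0$, we obtain

$$|(Q_g\mu-\Gamma_{g'})_+|\le\vartheta_0+\frac1\Lambda\sum_{x:\,\hat x\in\mathcal I}\mu(x)\,|d_g(x)-d_{g'}(x)|.\tag{5}$$

We compare both $d_g$ and $d_{g'}$ with $d_\mu$. For $I\in\mathcal I$, let $p$ and $q$ be the conditional distributions of $\mu$ and $g$ on its children, indexed so that $p_1\le p_2$. Put $D_I=\mathrm{KL}(p\|q)$. Using $p_i\ln(q_i/p_i)\le q_i-p_i$ and $(\sqrt{p_1}-\sqrt{q_1})^2\le D_I$,

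$$\sum_ip_i|\ln(p_i/q_i)|\le D_I+2|p_1-q_1|\le3D_I+4\sqrt{p_1D_I}.$$

The chain rule gives $\sum_I\mu(I)D_I\le|\mu|\,\mathrm{KL}(\mu/|\mu|\,\|\,g)\le|\mu|\ln(1/|\mu|)\le1$. Entering the smaller child at least halves the $\mu$-mass, so $\sum_I\mu(I)p_1\le\log_2(1/\vartheta_1)+1=O(\Lambda)$. By Cauchy–Schwarz,

$$\sum_{x:\,\hat x\in\mathcal I}\mu(x)|d_g(x)-d_\mu(x)|=O(\sqrt\Lambda).$$

The same holds for $g'$. Thus (5) is at most $\vartheta_0+O(\Lambda^{-1/2})\le\varepsilon^2$. ∎

### C.2 Encoding the Line

Define, in this order,

$$n=\frac{n_0}\varepsilon,\quad B=\frac{12}{\varepsilon^4},\quad B'=\frac{7B}\varepsilon,\quad \Lambda'=\frac{2(B'+2)}{\varepsilon^2},\quad K=\frac{e^{\Lambda'}}\varepsilon,\quad \eta_0=\frac{e^{-\Lambda'}}n,$$

$$L_0=\frac{B'+1}{\eta_0},\quad \eta_1=\frac\varepsilon{L_0},\quad L_1=\frac{B'+1}{\eta_1},\quad A=\left\lceil\frac K\varepsilon n^2(L_1+1)^3\right\rceil.$$

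Here $B,B',K$ depend only on $\varepsilon$, while $n,L_0,L_1$ are $O_\varepsilon(J)$.

**Seeds.** A *name* is an element of $[T^4]$. A *token* of the name $\tau$ is a pair $(\tau,a)$ with $a\in[n]$. A *seed* $s$ maps tokens to $\{0\}\cup[A]$ and *selects* those with a nonzero value. It is *typical* for an ordered list of distinct tokens if every prefix $F$ satisfies

$$\left|\frac{\#\{\text{selected tokens in }F\}}B-\frac{|F|}n\right|\le\varepsilon.$$

There is a multiset $\mathcal S$ of $\mathrm{poly}(J)$ seeds such that:

- **(S1)** Any two distinct tokens have the same nonzero value for at most a $2/A$ fraction of seeds.
- **(S2)** For every list of at most $6n/\varepsilon$ tokens, all but an $\varepsilon$ fraction of seeds are typical.

Indeed, let a random seed select tokens independently with probability $B/n$ and give them independent uniform values. A pair collides with probability at most $1/A$. By Kolmogorov's maximal inequality, the seed is atypical for a given list with probability at most $6/(\varepsilon^3B)=\varepsilon/2$. There are $\exp(O_\varepsilon(J^2))$ pairs and lists. Hoeffding's inequality and a union bound now give $\mathcal S$.

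**Objectives.** An objective is a pair $k=(s,Z)$ with $s\in\mathcal S$, $Z\subseteq[A]$ and $|Z|\le B'$. It *mentions* $\tau$ if $s$ maps some token of $\tau$ into $Z$.

There are $J^{O_\varepsilon(1)}$ objectives. Take $J=\lfloor m^{c_0}\rfloor$, with $c_0\le1/2$ small enough that there are at most $m$. Padding with duplicates changes neither drops nor gaps, and weights on duplicates can be merged. We therefore ignore the padding.

**Short lists.** A *profile* $u$ is a measure on objectives with $|u|\le1$. The *$u$-load* of a seed $s$, and of each objective $(s,Z)$, is $|\mathcal S|\sum_{Z'}u_{(s,Z')}$. At most a $1/h$ fraction of seeds have load above $h$.

Let $M_u^h(\tau)$ be the $u$-mass of objectives that mention $\tau$ and have load at most $h$. Put $M_u=M_u^K$ and

$$L(u)=\{\tau:M_u(\tau)\ge\eta_0\},\qquad L'(u)=\{\tau:M_u^{K/\varepsilon}(\tau)\ge\eta_1\}.$$

**Lemma C.2.** *For every profile, $|L(u)|\le L_0$, $|L'(u)|\le L_1$, and $\sum_{\tau\in L(u)}M_u(\tau)\le B'+1$.*

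*Proof.* Let $F$ be a set of at most $L_1+1$ names. By (S1), two of their tokens collide for at most an $(n|F|)^2/A$ fraction of seeds. On every other seed, an objective mentions at most $B'$ names of $F$. So for $h\le K/\varepsilon$,

$$\sum_{\tau\in F}M_u^h(\tau)\le B'+h|F|(n|F|)^2/A\le B'+1.$$

If either list were too long, a subset of size $\lfloor L_0\rfloor+1$ or $\lfloor L_1\rfloor+1$ would violate this bound. The last claim follows by taking $F=L(u)$. ∎

**Decoding.** The hidden data are distinct, uniformly random names $\nu_1,\dots,\nu_T$. For each $t\le T-1$ we define *world $t$*. The true world is $t=T-1$, for which we omit the index.

Draw $h\in[1/\varepsilon,K]$ and $\eta\in[\eta_0,1/n]$ independently and log-uniformly. If $k$ has $u$-load above $h$, set $\mathrm{lab}^t_u(k)=1$. Otherwise set

$$\mathrm{lab}^t_u(k)=1+\max\{i\le t:\ k\text{ mentions }\nu_i,\ M_u(\nu_i)\ge\eta\},$$

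where $\max\emptyset=0$. Define a measure on positions by

$$\mathrm{dec}^t(u)(i)=\sum_ku_k\Pr[\mathrm{lab}^t_u(k)=i].$$

When comparing labels, we always use the same $h$ and $\eta$.

**Lemma C.3.** *For all profiles $u,v$ and every $t$,*

$$\sum_k\min(u_k,v_k)\Pr[\mathrm{lab}^t_u(k)\ne\mathrm{lab}^t_v(k)]\le\varepsilon^2.$$

*Proof.* Either threshold separates two positive numbers $a,b$ with probability at most $|\ln(a/b)|/\Lambda'$. Also $\min(a,b)|\ln(a/b)|\le\max(a,b)$.

Labels can differ in two ways. First, $h$ may separate the two loads. Summed over seeds, this contributes at most $2/\Lambda'$.

Second, both loads may be at most $K$, with $\eta$ separating $M_u(\tau)$ from $M_v(\tau)$ for a mentioned name $\tau\in L(u)\cup L(v)$. The objectives concerned have common mass at most $\min(M_u(\tau),M_v(\tau))$. This case contributes at most

$$\frac1{\Lambda'}\sum_{\tau\in L(u)\cup L(v)}\max(M_u(\tau),M_v(\tau))\le\frac{2(B'+1)}{\Lambda'}.$$

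The two bounds sum to $\varepsilon^2$. ∎

### C.3 The Judge

The responses are the reference $\bot$ and all triples $(u,\gamma,E)$ of the following form.

- $u$ is a profile whose coordinates are multiples of $\varepsilon/m$.
- $\gamma$ maps names to $\{0,1/n,\dots,1\}$ and has total mass at most $2$. Its tokens are the pairs $(\tau,a)$ with $a\le n\gamma(\tau)$.
- $E\subseteq\mathcal S$ contains at most a $2\varepsilon$ fraction of the seeds.

This set does not depend on the hidden names, and $\ln|\mathcal Y|=O_\varepsilon(m+J^2)=O_\varepsilon(m)$.

Between triples with profiles $v$ and $u$, the margin on objective $k$ is

$$\frac{v_k-u_k}{\max(v_k,u_k)},\qquad\text{with }0/0=0.\tag{6}$$

It remains to define margins against $\bot$. For $k=(s,Z)$, let $\mathrm{match}_k(\gamma,E)$ be zero if $s\in E$. Otherwise let it be $1/B$ times the number of tokens of $\gamma$ that $s$ maps into $Z$.

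Write $\bar\gamma(i)=\gamma(\nu_i)$. With $d$ the restriction of $\mathrm{dec}^t(u)$ to $[T-1]$, define

$$\mathrm{pen}^t(u,\gamma)=\inf\big\{|d|-|\mu|:\ g\in\Delta([T]),\ 0\le\mu\le\min(d,g),\ Q_g\mu\le\bar\gamma\big\}.$$

Let $f(x)=\max\{-1,\min\{1,2-3x\}\}$, which is nonincreasing and $3$-Lipschitz. The margin against $\bot$ in world $t$ is

$$r_t^k(u,\gamma,E)=f\big(\mathrm{match}_k(\gamma,E)+\mathrm{pen}^t(u,\gamma)\big).$$

Skew-symmetry completes the judge $\phi_t$. Labels in world $t$ are at most $t+1$, and $Q_g$ never moves mass to the right. Hence **$\phi_t$ depends only on $\nu_1,\dots,\nu_{t+1}$.**

Call a response *ordinary* if it is $\bot$ or if its profile satisfies $\nu_{T-1}\notin L(u)$. In the latter case $\mathrm{dec}(u)$ has no mass at $T$.

**Lemma C.4.** *For every grid profile $v$ with $|v|=1$, there are a response $y_v$ and a distribution $\lambda_v$ on objectives such that every ordinary $z$ satisfies*

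$$\phi^v(y_v,z)\ge\tfrac13\big(1+\langle\lambda_v,r(z)\rangle\big)-11\varepsilon.$$

*Proof.* Let $g'=\mathrm{dec}(v)$, and let $d'$ be its restriction to $[T-1]$. Define $\gamma_v(\nu_i)$ by rounding $(Q_{g'}d')(i)$ up to a multiple of $1/n$, and set $\gamma_v=0$ on all other names. By Lemma C.1(b), $\gamma_v$ uses at most $n_0$ names, so rounding adds at most $\varepsilon$ of mass. Taking $g=g'$ and $\mu=d'$ shows that $\mathrm{pen}(v,\gamma_v)=0$.

Order the tokens of $\gamma_v$ by position. Let $E_v$ consist of the seeds that are atypical for this list or have $v$-load above $1/\varepsilon$. Put $y_v=(v,\gamma_v,E_v)$.

*Case 1: $z=\bot$.* Consider objectives whose seeds lie outside $E_v$. Discard those that mention a name in the support of $\gamma_v$ with $M_v<1/n$. Their total $v$-mass is at most $n_0/n=\varepsilon$.

For each remaining $k$ and every draw of the thresholds, all names in the support of $\gamma_v$ that $k$ mentions have positions below $\mathrm{lab}_v(k)$. Typicality and Lemma C.1(a) give

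$$\mathrm{match}_k\le\bar\gamma_v([1,\mathrm{lab}_v(k)))+\varepsilon\le g'([1,\mathrm{lab}_v(k)))+3\varepsilon.$$

This bound also holds on $E_v$, where the match is zero. For $k\sim v$, the label $I$ has law $g'$, and $g'([1,I))$ is stochastically at most a uniform variable on $[0,1]$. Therefore

$$\phi^v(y_v,\bot)\ge\int_0^1f(x)\,dx-9\varepsilon-2\varepsilon=\tfrac13-11\varepsilon.$$

Since $r(\bot)=0$, this proves the case for any choice of $\lambda_v$.

*Definition of $\lambda_v$.* The *cover* consists of the tokens $(\nu_i,a)$ with $a\le\min\{n,\lceil n\Gamma_{g'}(i)/\varepsilon\rceil\}$. There are at most $6n/\varepsilon$ of them. To draw from $\lambda_v$, choose $s$ uniformly and let $Z$ be the set of its nonzero values on the cover. If $|Z|>B'$, use $Z=\emptyset$ instead. This exception never occurs when $s$ is typical for some ordering of the cover.

*Case 2: $z=(u,\gamma,E)$.* Let $u^\circ$ be the restriction of $u$ to $\{k:v_k\ge\varepsilon u_k\}$, and put $\theta=|u^\circ|$. From (6),

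$$\phi^v(y_v,z)=1-|u|+\sum_{k:\,u_k>0}u_k(1-v_k/u_k)_+^2\ge1-\theta-2\varepsilon.\tag{7}$$

Define $d^\circ(i)=\sum_ku_k^\circ\Pr[\mathrm{lab}_u(k)=\mathrm{lab}_v(k)=i]$. Then $d^\circ\le\mathrm{dec}(u)$ and $\varepsilon d^\circ\le g'$. Since $\varepsilon u^\circ\le\min(u,v)$, Lemma C.3 gives $|d^\circ|\ge\theta-\varepsilon$.

Let $P=\mathrm{pen}(u,\gamma)$, and choose $(g,\mu)$ attaining it to within $\varepsilon$. Because $z$ is ordinary, the measure $d$ in that definition is all of $\mathrm{dec}(u)$. So $\mu^\circ=\min(\mu,d^\circ)$ satisfies

$$|\mu^\circ|\ge\theta-P-2\varepsilon,\qquad Q_g\mu^\circ\le\bar\gamma,\qquad\varepsilon\mu^\circ\le\min(g,g').$$

Applying Lemma C.1(c) to $\varepsilon\mu^\circ$ yields

$$\sum_i\min\{\bar\gamma(i),\Gamma_{g'}(i)/\varepsilon\}\ge|\mu^\circ|-\varepsilon\ge\theta-P-3\varepsilon.$$

Thus $\gamma$ shares at least $n(\theta-P-3\varepsilon)$ tokens with the cover. Order the cover with the shared tokens first. All but a $3\varepsilon$ fraction of seeds are typical for this list and lie outside $E$. On those seeds, the objective drawn by $\lambda_v$ has $\mathrm{match}_k+P\ge\theta-4\varepsilon$. Hence

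$$\langle\lambda_v,r(z)\rangle\le f(\theta)+12\varepsilon+6\varepsilon\le2-3\theta+18\varepsilon.$$

Together with (7), this proves the lemma. ∎

**Corollary C.5.** *If $\pi$ puts mass at least $1-\varepsilon$ on ordinary responses, then $\operatorname{drop}(\pi)+3\operatorname{gap}(\pi)\ge1-42\varepsilon$.*

*Proof.* Every weight vector $w$ is within $\ell_1$-distance $\varepsilon$ of a grid profile $v$ of mass one. Average Lemma C.4 over $\pi$. The non-ordinary responses cost at most $2\varepsilon$, so

$$\phi^w(y_v,\pi)\ge(1-\operatorname{drop}(\pi))/3-14\varepsilon.$$

Now minimize over $w$. ∎

### C.4 Hiding the End of the Line

A learner must compete even with responses that involve names it has not yet seen. The next lemma replaces each such response by one that performs nearly as well in an earlier world.

**Lemma C.6.** *Let $y=(u,\gamma,E)$, let $w$ be a weight vector, and let $F\subseteq L(u)$ be disjoint from $L'(w)$. There is a response $y'$ such that, for every $t$ with $L(u)\cap\{\nu_i:i>t\}=F$,*

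$$\sum_kw_k\max_z\big(\phi^k(y,z)-\phi_t^k(y',z)\big)\le8\varepsilon.$$

*Proof.* Let $X$ be the set of objectives that have $u$-load at most $K$ and mention a name in $F$. Let $X_1\subseteq X$ be those with $w$-load at most $K/\varepsilon$. Then

$$w(X_1)\le L_0\eta_1=\varepsilon,\qquad u(X\setminus X_1)\le K\cdot\varepsilon/K=\varepsilon.$$

Obtain $u'$ by setting $u$ to zero on $X_1$, and put $y'=(u',\gamma,E)$. For $z\ne\bot$, the two margins agree outside $X_1$ by (6).

Outside $X$, the labels of $u$ are the same in world $t$ as in the true world. Lemma C.3, applied to $u$ and $u'$ in world $t$, therefore gives

$$|(\mathrm{dec}^t(u')-\mathrm{dec}(u))_+|\le\varepsilon^2+\varepsilon\le2\varepsilon.$$

If $(g,\mu)$ is feasible for $\mathrm{pen}(u,\gamma)$, then $(g,\min(\mu,\mathrm{dec}^t(u')))$ is feasible for $\mathrm{pen}^t(u',\gamma)$. It follows that $\mathrm{pen}^t(u',\gamma)\le\mathrm{pen}(u,\gamma)+2\varepsilon$. So the loss against $\bot$ is at most $6\varepsilon$ on every objective. The total is at most $6\varepsilon+2w(X_1)\le8\varepsilon$. ∎

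**Idealized oracles.** Number all calls $t=1,2,\dots$. At call $t$, the evaluator answers using $\phi_t$. Learners start from the uniform policy. An update at call $t$ computes the reward $R$ from $\phi_t$ and applies Fixed Share (Herbster and Warmuth, 1998):

$$\pi^+(y)=(1-\varepsilon^2)\frac{\pi(y)e^{\varepsilon R(y)}}{\mathbb E_\pi e^{\varepsilon R}}+\frac{\varepsilon^2}{|\mathcal Y|}.$$

We have $\pi(y)\ge\varepsilon^2/|\mathcal Y|$ and $\ln\mathbb E_\pi e^{\varepsilon R}\le\varepsilon R(\pi)+\varepsilon^2/2$. Telescoping $\ln\pi(y)$ shows that, for these rewards, the regret on any interval $I$ of a learner's updates is at most

$$3\varepsilon|I|+H_0,\qquad\text{where }H_0=\varepsilon^{-1}\ln(|\mathcal Y|/\varepsilon^2).\tag{8}$$

**Actual oracles.** A triple is *$t$-exposed* if $L(u)$ contains some $\nu_i$ with $i>t$. The judges $\phi_t$ and $\phi$ agree on pairs of unexposed responses. Call $t$ is *bad* if $t>T-3$ or if either of the following holds.

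1. A distribution involved in the call puts more than $\varepsilon$ mass on $t$-exposed responses. For an evaluation, these distributions are its two arguments. For an update, they are the learner's current policy and the response marginal of $q$.
2. The call is an update, and for some interval of that learner's updates ending at this call, the average objective marginal $w$ has $\nu_i\in L'(w)$ for some $i>t$.

The actual oracles behave as the idealized ones before the first bad call. From that call on, the evaluator is exact. Each learner resets to uniform at its next update and then runs Hedge with step size $\varepsilon$ on the true rewards.

**The actual oracles are always valid.** Before the first bad call, every evaluation is within $4\varepsilon$ of its true value. So is the reward earned by each updated learner.

Fix a learner and a comparator $y=(u,\gamma,E)$. Split the learner's updates before the first bad call into at most $L_0+1$ intervals on which $F=L(u)\cap\{\nu_i:i>t\}$ is constant. On each interval, condition 2 fails at the last update, so $F$ is disjoint from $L'(w)$ for the interval's average marginal $w$. Lemma C.6 and (8) bound the true regret on that interval by

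$$(8+3+4)\varepsilon|I|+H_0.$$

For the comparator $\bot$, the true and idealized rewards differ by at most $2\varepsilon$, so the same bound holds with a single interval. Including the reset and all later updates, the regret after $j$ updates is at most

$$15\varepsilon j+(L_0+2)H_0+2=15\varepsilon j+O_\varepsilon(Jm)\le\xi j+m^2.$$

**Bad calls are unlikely.** Fix the coins of a reduction making at most $T-4$ calls. Treat its output as an argument of one further evaluation, and run it with the idealized oracles.

Everything submitted at call $t$, and every learner's current policy, is determined by $\nu_1,\dots,\nu_t$. Given these names, any fixed name occurs among the later ones with probability at most $T/(T^4-T)\le2/T^3$. By Lemma C.2, Markov's inequality and a union bound, call $t$ is bad with probability at most

$$\left(\frac{2L_0}\varepsilon+TL_1\right)\frac2{T^3}.$$

Summed over all calls, this is $O_\varepsilon(J/T)\le0.01$.

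If no call is bad, the actual and idealized runs coincide. The output then has mass at least $1-\varepsilon$ on unexposed responses, all of which are ordinary. Corollary C.5 gives

$$\operatorname{drop}(\hat\pi)+3\operatorname{gap}(\hat\pi)\ge1-42\varepsilon\ge1-\xi.$$

Finally, $T-4\ge\exp(m^{c_0/2})$ for large $m$. This proves Theorem 5.2 with $c=c_0/2$. ∎
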